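\documentclass[journal,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Jopt}{J^*_{sys}}
\newcommand{\Jne}{\hat J_{sys}}
\newcommand{\Jnb}{\tilde J_{sys}}

\begin{document}
\title{How Bad Can Bargained Routing Be?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Selfish users who share a set of parallel links may replace their Nash equilibrium by a negotiated agreement. Blocq and Orda measured the quality of this agreement by the {\em Price of Selfishness (PoS)}, the ratio between the social cost of the {\em Nash Bargaining Scheme} and the optimal one. For latencies given by a common function of the residual capacity, they proved that the PoS is smaller than the {\em Price of Anarchy (PoA)} whenever the latter exceeds $1$, and they asked for tighter bounds.
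We determine the worst case exactly. With $N$ users and strictly increasing, convex, continuously differentiable latencies that are the same for all users, the supremum of the PoS is $1+\frac1N\lfloor (N-1)^2/4\rfloor$. The upper bound does not need the residual-capacity assumption, while the matching instances satisfy it. For $M/M/1$ links, we show that the worst-case PoS is $\Theta(N^{1/3})$. Finally, we prove that bargaining powers proportional to the equilibrium costs bring the ratio down to at most $2-1/PoA$. This bound is tight when the number of users is unrestricted.
\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}
When several users split their traffic over common links, each of them ignores the delay that it inflicts on the others. The resulting Nash equilibrium can be costly: on parallel links with $N$ users, the Price of Anarchy (PoA) can be arbitrarily close to $N$. Users who are able to sign contracts have a reason to avoid this outcome. The classical prediction of their agreement is the Nash Bargaining Scheme (NBS)~\cite{Nash,Myerson}, which maximizes the product of their savings relative to the equilibrium.

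The system, however, is concerned with the sum of these savings. The product rewards doubling the saving of a very small user as much as doubling that of a very large one, so the agreement may spend a great deal on users who account for almost none of the cost. The Price of Selfishness (PoS), introduced by Blocq and Orda~\cite{BO}, compares the social cost of the NBS with the optimum. Our purpose is to find how large it can be.

\subsection{Previous Work}
The non-cooperative game is due to Orda, Rom and Shimkin~\cite{ORS}, who proved that its equilibrium is unique on parallel links. In~\cite{Harks}, Harks showed that $PoA\le N$ in this setting. In~\cite{ABP}, the worst-case PoA of $M/M/1$ servers with holding costs is placed between $N/(2\sqrt N-1)$ and $\sqrt N$. In~\cite{BO2}, the core and the nucleolus of the routing game are studied, with worst-case guarantees taking the role of the equilibrium costs.

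The inefficiency of the Nash product has also been studied for abstract utility sets, under the name of the price of fairness~\cite{BFT,CDG}. We share with these studies the use of the first-order condition known as proportional fairness~\cite{KMT}. They bound the fraction of the total utility that is preserved. Here the utilities are savings, and the guaranteed fraction vanishes as $N$ grows, so those bounds do not improve the leading term of $PoS\le N$.

The closest work is~\cite{BO}. Its main theorem (Theorem~3.1 there) assumes that the latency of every link is the same function of its residual capacity. It states that if $PoA>1$, then every user strictly gains from bargaining, and hence $PoS<PoA$. It is further shown in~\cite{BO} that $PoS=1$ for two users and for equal demands, and that $PoS>1$ is possible with three users. Tightening the bounds for $N>2$ is left open. To our knowledge, the best upper bounds available so far are those inherited from the PoA.

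\subsection{Our Contribution}
We consider $N$ users with arbitrary demands on parallel links. Each link has its own strictly increasing, convex and continuously differentiable latency, which is common to all users. Our results are the following.
\begin{itemize}
\item The main theorem of~\cite{BO} holds without the residual-capacity assumption (Theorem~\ref{th:ess}), and in a quantitative form (Theorem~\ref{th:upper}). In particular,
\[
PoS\le PoA-\frac{PoA\,(PoA-1)}{N}.
\]
\item For every $N\ge2$, the supremum of the PoS over all networks of parallel links is exactly
\[
1+\frac1N\left\lfloor\frac{(N-1)^2}{4}\right\rfloor ,
\]
with or without that assumption (Theorem~\ref{th:exact}). This answers the question of~\cite{BO}. For $N=2,\dots,6$ the values are $1,\frac43,\frac32,\frac95,2$.
\item For $M/M/1$ links, $PoS\le2+2N^{1/3}$, and the exponent is optimal (Theorem~\ref{th:mm1}).
\item If each user's bargaining power is proportional to its equilibrium cost, then the agreement costs at most $2-1/PoA$ times the optimum. As the number of users grows, this is tight for every value of the PoA (Theorem~\ref{th:powers}).
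\end{itemize}

Section~\ref{sec:model} sets up the model and compares the equilibrium with the optimum. Section~\ref{sec:hom} bounds the PoS from above and from below. Section~\ref{sec:powers} treats unequal bargaining powers, and Section~\ref{sec:concl} concludes.

\section{Model and Game Theoretic Formulations}\label{sec:model}

\subsection{Model}
We use the model of~\cite{ORS,BO}. There are users $\cN=\{1,\dots,N\}$, $N\ge2$, and a finite set $\cL$ of parallel links. User $i$ divides its demand $r^i>0$ into flows $f^i_l\ge0$ with $\sum_l f^i_l=r^i$. A {\em profile} specifies the flows of all users, and $f_l=\sum_i f^i_l$ is the {\em load} of link $l$. The total demand is $R=\sum_i r^i$. Link $l$ has a capacity $c_l\in(0,\infty]$, where $\sum_l c_l>R$, and a latency $T_l$. Throughout the paper we assume:
\begin{itemize}
\item[H1] The cost of user $i$ is $J^i=\sum_l f^i_lT_l(f_l)$.
\item[H2] $T_l$ maps $[0,c_l)$ to $[0,\infty)$. If $c_l<\infty$, then $T_l$ tends to infinity at $c_l$ and is infinite from there on.
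\item[H3] $T_l$ is strictly increasing and convex on $[0,c_l)$.
\item[H4] $T_l$ is continuously differentiable on $[0,c_l)$.
\end{itemize}
The main theorem of~\cite{BO} requires one more assumption, which we impose only where stated:
\begin{itemize}
\item[H5] The capacities are finite, and $T_l(f)=T(c_l-f)$ for a single function $T$.
\end{itemize}
The standard example is the $M/M/1$ delay $T_l(f)=1/(c_l-f)$. For a vector $x$ indexed by users and $S\subseteq\cN$, we write $x(S)=\sum_{i\in S}x^i$. Also, $z^+=\max\{z,0\}$.

\subsection{Game Theoretic Formulation}
\subsubsection{Noncooperative game}
At a {\em Nash Equilibrium Point (NEP)}, no user can lower its cost by changing its own flows. The game has a unique NEP, and its costs are finite~\cite{ORS}. We mark its flows and costs with a hat, and put $\hat T_l=T_l(\hat f_l)$. The NEP is characterized by the Karush--Kuhn--Tucker (KKT) conditions: for each user $i$, the marginal cost $\hat T_l+\hat f^i_lT_l'(\hat f_l)$ equals some $\lambda^i$ on the links that $i$ uses, and is at least $\lambda^i$ elsewhere. Thus,
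\begin{equation}\label{eq:kkt}
\hat f^i_l\,T_l'(\hat f_l)=(\lambda^i-\hat T_l)^+ .
\end{equation}
Let $\lambda=\max_i\lambda^i$. By H3, $T_l'(f)>0$ for $f>0$, so
\begin{equation}\label{eq:used}
\hat f_l>0\iff \hat T_l<\lambda .
\end{equation}

\subsubsection{Cooperative game}
As in~\cite{BO}, an agreement is a lottery over finitely many profiles of finite cost, and there are no side payments. Let $\cG$ be the convex set of expected cost vectors of such lotteries. The disagreement point is the equilibrium cost vector $\hat J$. The bargaining problem is {\em essential} if some $g\in\cG$ has $g^i<\hat J^i$ for all $i$.

Consider an essential problem and {\em bargaining powers} $\alpha^i>0$ with $\sum_i\alpha^i=1$. The bargained cost vector $\tilde g$ is the maximizer of
\[
\sum_i\alpha^i\log(\hat J^i-g^i)
\]
over all $g\in\cG$ with $g^i<\hat J^i$ for every $i$.\footnote{The maximum is attained also with finite capacities. By Carath\'eodory's theorem, lotteries over $N+1$ profiles suffice. Take a maximizing sequence in which the profiles and probabilities converge, and discard the profiles whose probability tends to $0$. The others have bounded costs, so the limit is a lottery of finite cost, and it attains the supremum. Uniqueness of $\tilde g$ follows from strict concavity.} The NBS is the case $\alpha^i=1/N$, and other powers give the asymmetric schemes of~\cite{Kalai}. Powers are equal unless stated otherwise.

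We call $v^i=\hat J^i-\tilde g^i>0$ the {\em gain} of user $i$. Differentiating the objective along the segment from $\tilde g$ to any $h\in\cG$ gives the proportional fairness condition
\begin{equation}\label{eq:foc}
\sum_i\alpha^i\,\frac{\hat J^i-h^i}{v^i}\le1 .
\end{equation}
Note that some coordinates of $h$ may exceed those of $\hat J$.

\subsection{System Optimization}
The social cost is $J_{sys}=\sum_iJ^i=\sum_lf_lT_l(f_l)$. The marginal social cost $M_l(f)=T_l(f)+fT_l'(f)$ is strictly increasing. Hence $J_{sys}$ has a unique minimizing load vector $f^*$, with value $\Jopt>0$. We put $T_l^*=T_l(f_l^*)$. There is a number $\mu$ such that
\begin{equation}\label{eq:opt}
M_l(f_l^*)\ge\mu,\quad\text{with equality if }f_l^*>0 .
\end{equation}
Summing~\eqref{eq:kkt} over the users gives
\begin{equation}\label{eq:psi}
M_l(\hat f_l)=\psi(\hat T_l),\qquad \psi(t)=t+\sum_i(\lambda^i-t)^+ .
\end{equation}
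The function $\psi$ does not depend on the link. It is at least $\lambda$ everywhere, and it is nonincreasing for $t\le\lambda$.

Let $A=\{l:\hat f_l>f_l^*\}$ be the set of links that are overloaded at the NEP. The next lemma shows that they are precisely the fastest links at the NEP. Under H5, a threshold property of this kind appears in~\cite[Lemma~2.3]{BO}. Identity~\eqref{eq:psi} lets us dispense with H5.

\begin{lemma}\label{lem:thr}
Suppose that $\Jne>\Jopt$. Then $\lambda<\mu$, the set $A$ is nonempty, and $A=\{l:\hat T_l\le t_0\}$, where $t_0=\max_{l\in A}\hat T_l$.
\end{lemma}
\begin{IEEEproof}
The load vectors $\hat f$ and $f^*$ differ and have the same sum. So $A\ne\emptyset$, and some link has $f_l^*>\hat f_l$. For that link, $\mu=M_l(f_l^*)>\psi(\hat T_l)\ge\lambda$.

Applying \eqref{eq:used}, \eqref{eq:opt} and~\eqref{eq:psi} to a link of $A$ that attains $t_0$, we get $t_0<\lambda$ and $\psi(t_0)>\mu$. Now let $\hat T_l\le t_0$. Then $\hat f_l>0$ and $M_l(\hat f_l)\ge\psi(t_0)>\mu$. If $f_l^*\ge\hat f_l$, then $f_l^*>0$ and $M_l(f_l^*)>\mu$, which contradicts~\eqref{eq:opt}. Hence $l\in A$.
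\end{IEEEproof}

\subsection{Prices of Anarchy and Selfishness}
With $\Jnb=\sum_i\tilde g^i$, the two prices are
\[
PoA=\frac{\Jne}{\Jopt},\qquad PoS=\frac{\Jnb}{\Jopt}.
\]
For general powers we denote the second ratio by $PoS_\alpha$. We abbreviate $p=PoA$. If $p=1$, no user can gain unless another loses. In that case $\tilde g=\hat J$ and $PoS_\alpha=1$ for all powers.

\section{Homogeneous Costs}\label{sec:hom}
We first show that the bargaining problem is essential whenever $p>1$, so that $\tilde g$ is always defined. The argument compares the cheapest $q$ units of traffic at the optimum with the cheapest $q$ units at the NEP. The same comparison underlies all of our upper bounds.

\begin{definition}
For $0\le q\le R$, a {\em $q$-part} of a load vector $f$ is a vector $y$ with $0\le y_l\le f_l$ and $\sum_ly_l=q$. Let $\Phi^*(q)$ be the minimum of $\sum_ly_lT_l^*$ over the $q$-parts of $f^*$. Let $\hat\Phi(q)$ be the minimum of $\sum_ly_l\hat T_l$ over the $q$-parts of $\hat f$.
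\end{definition}

The equilibrium flow of a set $S$ of users is an $r(S)$-part of $\hat f$, so
\begin{equation}\label{eq:part}
\hat\Phi(r(S))\le\hat J(S).
\end{equation}
Given an order of the users, let them take turns, each claiming the cheapest $r^i$ units of $f^*$ that are still unclaimed. We call the result a {\em priority profile}. (This is the greedy construction of~\cite{Edmonds}.) Its loads are $f^*$, and its cost vector $h$ satisfies $h(S)=\Phi^*(r(S))$ for every initial segment $S$ of the order.

\begin{lemma}\label{lem:dom}
Let $p>1$ and $0<q\le R$. For every $q$-part $y$ of $\hat f$,
\begin{equation}\label{eq:move}
\Phi^*(q)\le\sum_{l\in A}\frac{y_l}{\hat f_l}\Big[f_l^*T_l^*+\mu(\hat f_l-f_l^*)\Big]+\sum_{l\notin A}y_lT_l^* .
\end{equation}
Moreover, $\Phi^*(q)<\hat\Phi(q)$.
\end{lemma}
\begin{IEEEproof}
We turn $y$ into a $q$-part of $f^*$. Keep $y_lf_l^*/\hat f_l$ on each $l\in A$, and keep $y_l$ on each $l\notin A$. The amount removed is at most
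\[
\sum_{l\in A}(\hat f_l-f_l^*)=\sum_{l\notin A}(f_l^*-\hat f_l).
\]
It therefore fits on the links with $f_l^*>\hat f_l$. By~\eqref{eq:opt}, these links have $T_l^*\le\mu$. This proves~\eqref{eq:move}.

Now let $y$ attain $\hat\Phi(q)$. By Lemma~\ref{lem:thr}, the links of $A$ are strictly cheaper at the NEP than all others. This leaves two cases.

{\em Case 1: $y_l=0$ for all $l\notin A$.} For $l\in A$ we have
\[
\hat f_l\hat T_l-f_l^*T_l^*=\int_{f_l^*}^{\hat f_l}M_l(f)\,df>\mu(\hat f_l-f_l^*).
\]
Thus~\eqref{eq:move} gives $\Phi^*(q)<\sum_ly_l\hat T_l=\hat\Phi(q)$.

{\em Case 2: $y_l=\hat f_l$ for all $l\in A$.} The vector $z=\hat f-y$ vanishes on $A$. Outside $A$ we have $z_l\le\hat f_l\le f_l^*$ and $T_l^*\ge\hat T_l$. Hence $f^*-z$ is a $q$-part of $f^*$, and
\[
\Phi^*(q)\le\Jopt-\sum_lz_lT_l^*<\Jne-\sum_lz_l\hat T_l=\hat\Phi(q).
\]
\end{IEEEproof}

\begin{theorem}\label{th:ess}
Under H1--H4, if $PoA>1$, then there is a socially optimal profile in which every user pays strictly less than at the NEP. Consequently, the bargaining problem is essential and $PoS<PoA$.
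\end{theorem}
\begin{IEEEproof}
The profiles with loads $f^*$ form a polytope on which all costs are linear, so their cost vectors form a convex set $H$. Assume that $H$ misses the open convex set $\{g:g^i<\hat J^i\ \forall i\}$. By separation, there is a nonzero $w\ge0$ with $w\cdot h\ge w\cdot\hat J$ for all $h\in H$.

Number the users so that $w^1\ge\dots\ge w^N$, and put $w^{N+1}=0$ and $S_j=\{1,\dots,j\}$. Every vector $x$ satisfies
\begin{equation}\label{eq:abel}
w\cdot x=\sum_{j=1}^N(w^j-w^{j+1})\,x(S_j).
\end{equation}
The coefficients on the right are nonnegative and not all zero. For the priority profile with order $1,\dots,N$, Lemma~\ref{lem:dom} and~\eqref{eq:part} give $h(S_j)<\hat J(S_j)$ for all $j$. Hence $w\cdot h<w\cdot\hat J$, a contradiction.
\end{IEEEproof}

\subsection{An Upper Bound}
Next, we bound the total gain from below. We need one more fact: a user who is served last in a priority profile gains nothing. The proof is the filling argument used for two users in~\cite[Lemma~3.3]{BO}. It also yields the bound $PoA\le N$ of~\cite{Harks}.

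\begin{lemma}\label{lem:last}
For every user $i$, $\ \hat J^i\le\Jopt-\Phi^*(R-r^i)\le\Jopt$.
\end{lemma}
\begin{IEEEproof}
Let $\hat f_l^{-i}=\hat f_l-\hat f_l^i$. Since $\sum_l(f_l^*-\hat f_l^{-i})^+\ge r^i$, user $i$ has a strategy $y$ with $y_l\le(f_l^*-\hat f_l^{-i})^+$ for all $l$. If it deviates to $y$, every link that it uses has load at most $f_l^*$. Hence $\hat J^i\le\sum_ly_lT_l^*$. As $f^*-y$ is an $(R-r^i)$-part of $f^*$, the last sum is at most $\Jopt-\Phi^*(R-r^i)$.
\end{IEEEproof}

\begin{theorem}\label{th:upper}
Under H1--H4, suppose that $p=PoA>1$, and let $k=\lceil p\rceil-1$. Then
\begin{equation}\label{eq:trade}
PoS\le p-\frac{k(2p-k-1)}{N}\le p-\frac{p(p-1)}{N}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
Scale the latencies so that $\Jopt=1$. Number the users so that $v^1\ge\dots\ge v^N$, and let $V=\sum_iv^i=p-PoS$. We apply~\eqref{eq:foc} to the priority profile with order $N,N-1,\dots,1$, which favors the users with the smallest gains. Let $h$ be its cost vector, and put
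\[
u^i=\hat J^i-h^i,\qquad D_j=u^1+\dots+u^j .
\]
Thus $D_N=p-1$.

User $1$ is served last, so $u^1\le0$ by Lemma~\ref{lem:last}. By the same lemma, $u^i\le\hat J^i\le1$ for all $i$. Hence $D_j\le j-1$, and in particular $p\le N$ and $k+1\le N$. The users $j+1,\dots,N$ form an initial segment of the order, so $u^{j+1}+\dots+u^N\ge0$ by Lemma~\ref{lem:dom} and~\eqref{eq:part}. Altogether,
\[
D_j\le d_j:=\min\{j-1,\,p-1\},\qquad D_N=d_N .
\]
Using~\eqref{eq:foc} and summing by parts twice, we obtain
\begin{align*}
N\ge\sum_{j=1}^N\frac{u^j}{v^j}
&=\frac{D_N}{v^N}-\sum_{j=1}^{N-1}\Big(\frac1{v^{j+1}}-\frac1{v^j}\Big)D_j\\
&\ge\frac{d_N}{v^N}-\sum_{j=1}^{N-1}\Big(\frac1{v^{j+1}}-\frac1{v^j}\Big)d_j\\
&=\sum_{j=2}^N\frac{d_j-d_{j-1}}{v^j}.
\end{align*}
Let $\theta=p-k\in(0,1]$. The increment $d_j-d_{j-1}$ equals $1$ for $2\le j\le k$, equals $\theta$ for $j=k+1$, and vanishes afterwards. With $E_j=\sum_{i=2}^j1/v^i$ and $E_1=0$, this reads
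\begin{equation}\label{eq:key}
N\ge(1-\theta)E_k+\theta E_{k+1}.
\end{equation}

For $j\ge2$, the gain $v^1$ is at least the average of $v^2,\dots,v^j$, so $V\ge\frac{j}{j-1}\sum_{i=2}^jv^i$. By the Cauchy--Schwarz inequality, $E_j\sum_{i=2}^jv^i\ge(j-1)^2$. Therefore $VE_j\ge j(j-1)$, which is also true for $j=1$. Multiplying~\eqref{eq:key} by $V$ gives
\begin{equation}\label{eq:interp}
NV\ge(1-\theta)\,k(k-1)+\theta\,(k+1)k .
\end{equation}
The right side equals $k(2p-k-1)$. It is at least $p(p-1)$, because $x(x-1)$ is convex.
\end{IEEEproof}

For $N=2$ we have $k=1$, and~\eqref{eq:trade} gives $PoS=1$. Thus the two-user equality of~\cite{BO} is a special case, and it too holds without H5.

\subsection{Worst-Case Instances}
We now construct matching instances that satisfy H5. A group of $k$ large users overloads some {\em shared} links and leaves some {\em spare} links idle, as in Pigou's classical example. The remaining users are small and travel on a separate {\em premium} link. They can gain appreciably only if the large users move traffic from the premium link to the spare links, which is socially wasteful. The parameter $b$ below is needed only in Section~\ref{sec:powers}.

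\begin{example}\label{ex:low}
Fix an integer $k\ge2$ and a real $b\ge0$, and let $n$ be a large integer. All limits are taken as $n\to\infty$. If $b=0$, let $m\ge1$ be a fixed integer. If $b>0$, let $m=n^5$. Put
\[
\delta=n^{-2},\quad\tau=n^{-3},\quad\epsilon=n^{-5},\quad\eta=n^{-6},\quad\beta=bn^{-2}.
\]
There are $k$ large users with demand $1+(n+1)/k$ each, and $m$ small users with demand $\tau$ each. Let $Q=m\tau$, so that $R=k+n+1+Q$. Define
\[
a=k+Q-\eta,\quad t=\beta+\epsilon a,\quad
\sigma=\frac{1+\eta-\delta}{\delta\big(\frac1n+\frac{1+1/n}{k}\big)} .
\]
Then
\begin{equation}\label{eq:lim}
t=O(n^{-2}),\quad \beta Q\to b,\quad tQ\to b,\quad\sigma\delta\to k .
\end{equation}
In particular, $\sigma\delta\ge1$ for large $n$. The function
\[
\phi_0(s)=\beta+\epsilon s+(1-\epsilon)(s-a)^++(\sigma-1)(s-a-\delta)^+
\]
has the slopes $\epsilon<1<\sigma$, and $\phi_0(a)=t$. On the interval of radius $\eta/\sigma$ around each of its two corners, replace it by the parabola that is tangent to it at both endpoints. The resulting function $\phi$ on $[0,\infty)$ is strictly increasing, convex and continuously differentiable, and $\phi_0\le\phi\le\phi_0+\eta$.

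Link $l$ has latency $\phi(s_l+f)$ for $0\le f\le R$. There are three kinds of links:
\begin{itemize}
\item one premium link, indexed $0$, with $s_0=0$;
\item $n^3$ shared links, with $s_l=a$;
\item $n^3$ spare links, with $s_l=\phi^{-1}(1+t+\eta)$.
\end{itemize}
To put these latencies in the form H5, take $C>R+1+\max_ls_l$ and $c_l=C-s_l$, and let
\[
T(z)=\phi(C-z)+\frac{((1-z)^+)^2}{z},\qquad 0<z\le C .
\]
The last term vanishes whenever the load is at most $R$. Thus the instance satisfies H1--H5.
\end{example}

\begin{lemma}\label{lem:low}
In Example~\ref{ex:low}, $\Jne\to k+b$ and $\Jopt\to1+b$, and the total equilibrium cost of the small users tends to $b$. If their total bargaining power tends to $\omega$, then
\[
\liminf\Jnb\ge1+b+\omega(k-1).
\]
\end{lemma}
\begin{IEEEproof}
{\em The equilibrium.} Let each small user send its demand on the premium link. Let each large user send $1$ on the premium link and $\delta(1+1/n)/k$ on every shared link. The premium link then has load $a+\eta$, latency $t+\eta$ and slope $1$. A shared link has load $\delta(1+1/n)$, latency $t'=t+\delta+\sigma\delta/n$ and slope $\sigma$. These loads lie outside the smoothed intervals.

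The marginal cost of a large user is $1+t+\eta$ on the premium and spare links. On a shared link it is $t'+\sigma\delta(1+1/n)/k$, which has the same value by the choice of $\sigma$. The marginal cost of a small user on the premium link is $t+\eta+\tau<t+\delta$, which is below the latency of every other link. So the KKT conditions hold, and this profile is the NEP.

By~\eqref{eq:lim}, $nt'\to k$. Hence each large user pays $t+\eta+(n+1)t'/k\to1$, and the small users together pay $Q(t+\eta)\to b$.

{\em A lower bound for every profile.} Using $\phi\ge\phi_0$, $a\ge1$ and $\sigma\delta\ge1$, we have
\[
f_l\,(T_l(f_l)-\beta)\ge
\begin{cases}
(f_0-a)^+&\text{on the premium link,}\\
f_l-\delta&\text{on a shared link,}\\
f_l&\text{on a spare link.}
\end{cases}
\]
Since $n^3\delta=n$ and $R-n-a=1+\eta$, summing over the links gives
\begin{align}
J_{sys}&\ge\beta R+(f_0-a)^++R-f_0-n\nonumber\\
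&\ge\beta Q+1+(a-f_0)^+ .\label{eq:waste}
\end{align}

{\em A comparison profile.} Fix $0<y<k-1$. Place $a-y$ on the premium link and $\delta$ on each shared link, and spread the remaining $1+\eta+y$ evenly over the spare links. The small users stay on the premium link, which is possible because $a-y>Q$. The large users divide all other traffic equally.

The premium latency is now $t-\epsilon y$, and the shared latency is at most $t+\delta+\eta=O(n^{-2})$. The spare latency tends to $1$, since $\sigma/n^3\to0$. So the cost of each large user tends to $(1+y)/k<1$, and for large $n$ it gains relative to the NEP. Each small user gains at least $\tau\epsilon y$. The social cost tends to $1+y+b$. As $y$ may be arbitrarily small, \eqref{eq:waste} shows that $\Jopt\to1+b$.

{\em The agreement.} In any profile, every link has latency at least $t-\epsilon(a-f_0)^+$. Let $Z$ be the expectation of $(a-f_0)^+$ under the bargained lottery. Then each small user has $v^i\le\tau(\eta+\epsilon Z)$. Apply~\eqref{eq:foc} to the comparison profile, and drop the terms of the large users, which are positive. If $\omega_n$ is the total power of the small users, we get
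\[
\omega_n\,\frac{\epsilon y}{\eta+\epsilon Z}\le1,\quad\text{that is,}\quad Z\ge\omega_ny-\frac1n .
\]
Taking expectations in~\eqref{eq:waste} yields $\liminf\Jnb\ge1+b+\omega y$. It remains to let $y\to k-1$.
\end{IEEEproof}

We can now determine the worst case.

\begin{theorem}\label{th:exact}
For every $N\ge2$, the supremum of the PoS over all $N$-user games on parallel links that satisfy H1--H4 is
\[
1+\frac1N\left\lfloor\frac{(N-1)^2}{4}\right\rfloor .
\]
The supremum is the same over the games that satisfy H1--H5.
\end{theorem}
\begin{IEEEproof}
For an integer $1\le j\le N$, let
\[
B_j=j-\frac{j(j-1)}N=1+\frac{(j-1)(N-j)}{N}.
\]
The largest $B_j$ is attained at $j=\lceil N/2\rceil$ and equals the stated value. If $p=1$, then $PoS=1$. Otherwise, \eqref{eq:interp} gives $PoS\le(1-\theta)B_k+\theta B_{k+1}$. This proves the upper bound, and it settles the case $N=2$.

For $N\ge3$ and any $2\le k\le N-1$, take Example~\ref{ex:low} with $b=0$ and $m=N-k$. Then $\omega=(N-k)/N$, and Lemma~\ref{lem:low} gives $PoA\to k$ and $\liminf PoS\ge B_k$. Choose $k=\lceil N/2\rceil$.
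\end{IEEEproof}

The proof also shows that both bounds in~\eqref{eq:trade} are asymptotically tight at each integer value $2,\dots,N-1$ of the PoA.

\subsection{$M/M/1$ Links}
In Example~\ref{ex:low}, passing from the NEP to the optimum hardly changes the latency of the fastest link. This cannot happen with $M/M/1$ delays when the PoA is large, and Lemma~\ref{lem:dom} can be strengthened accordingly.

Let $T_l(f)=1/(c_l-f)$, so that $T_l'=T_l^2$ and $M_l=c_lT_l^2$. Suppose that $p>1$, and call a link {\em active} if $\hat f_l>0$. An active link has $M_l(0)=T_l(0)<\lambda<\mu$. Hence $f_l^*>0$ and $c_l(T_l^*)^2=\mu$ by~\eqref{eq:opt}. By~\eqref{eq:psi}, the ratio
\begin{equation}\label{eq:rho}
\rho_l:=\hat T_l/T_l^*=\sqrt{\psi(\hat T_l)/\mu}
\end{equation}
is a nonincreasing function of $\hat T_l$ on the active links. Moreover, Lemma~\ref{lem:thr} gives $(\hat f_l-f_l^*)(T_l^*-t_0)\le0$ for every link. Summing over the links, we get
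\begin{equation}\label{eq:cross}
\sum_l\hat f_lT_l^*\le\Jopt .
\end{equation}

\begin{lemma}\label{lem:mm1a}
With $M/M/1$ links and $p>1$, we have $\Phi^*(q)\le\frac2p\,\hat\Phi(q)$ for $0<q\le R$.
\end{lemma}
\begin{IEEEproof}
Every $l\in A$ is active, and $c_lT_l^*\ge1$. Therefore
\[
\mu(\hat f_l-f_l^*)=T_l^*\Big(c_l-\frac{c_lT_l^*}{\hat T_l}\Big)\le T_l^*\Big(c_l-\frac1{\hat T_l}\Big)=\hat f_lT_l^* .
\]
Let $y$ attain $\hat\Phi(q)$. By~\eqref{eq:move}, $\Phi^*(q)\le2\sum_ly_lT_l^*$. The vector $y$ fills the active links in increasing order of $\hat T_l$, along which $1/\rho_l$ is nondecreasing. So the average of $1/\rho_l$ with weights $y_l\hat T_l$ is at most its average with weights $\hat f_l\hat T_l$. Together with~\eqref{eq:cross}, this means that
\[
\frac{\sum_ly_lT_l^*}{\hat\Phi(q)}\le\frac{\sum_l\hat f_lT_l^*}{\Jne}\le\frac1p .
\]
\end{IEEEproof}

The next lemma shows that a high equilibrium cost must be spread over many users.

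\begin{lemma}\label{lem:mm1b}
With $M/M/1$ links and $p>1$, for every $\kappa\ge1$ there are $e^i\ge0$ such that $\sum_ie^i\le\kappa\Jopt$ and $\hat J^i\le e^i+\Jopt/\kappa$ for all $i$.
\end{lemma}
\begin{IEEEproof}
Let $e^i$ be the equilibrium cost of user $i$ on the active links with $\rho_l\le\kappa$. By~\eqref{eq:cross}, $\sum_ie^i\le\kappa\Jopt$. Consider an active link with $\rho_l>\kappa$. By~\eqref{eq:kkt}, and since $\mu/T_l^*=c_lT_l^*=1+f_l^*T_l^*$,
\[
\hat f_l^i\hat T_l=\frac{(\lambda^i-\hat T_l)^+}{\hat T_l}\le\frac{\mu}{\hat T_l}-1=\frac{1+f_l^*T_l^*}{\rho_l}-1 .
\]
This is at most $f_l^*T_l^*/\kappa$. Summing over these links completes the proof.
\end{IEEEproof}

\begin{theorem}\label{th:mm1}
Over all $N$-user games on parallel $M/M/1$ links,
\[
\frac1{320}\left\lfloor\frac{N^{1/3}}2\right\rfloor\le\sup PoS\le2+2N^{1/3}.
\]
\end{theorem}
\begin{IEEEproof}
{\em Upper bound.} We may assume that $PoS>2$, and hence that $p>2$. Put $w^i=1/v^i$, $\xi^i=\tilde g^i/v^i$ and $X=\sum_i\xi^i$, so that $w\cdot\hat J=N+X$. Let $h$ be the cost vector of the priority profile that serves the users in decreasing order of $w^i$. By~\eqref{eq:foc}, $X\le w\cdot h$. By Lemma~\ref{lem:mm1a}, \eqref{eq:part} and~\eqref{eq:abel}, $w\cdot h\le\frac2p(N+X)$. Hence
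\begin{equation}\label{eq:X}
X\le\frac{2N}{p-2}\le\frac{2N}{PoS-2}.
\end{equation}
On the other hand, Lemma~\ref{lem:mm1b} gives
\[
\tilde g^i=\frac{\xi^i}{1+\xi^i}\,\hat J^i\le e^i+\frac{\xi^i\Jopt}{\kappa}.
\]
Thus $PoS\le\kappa+X/\kappa$ for all $\kappa\ge1$. The choice $\kappa=1$ shows that $X>1$. The choice $\kappa=\sqrt X$ then gives $PoS^2\le4X$. With~\eqref{eq:X}, we conclude that
\[
(PoS-2)^3\le PoS^2\,(PoS-2)\le8N .
\]

{\em Lower bound.} Let $n=\lfloor N^{1/3}/2\rfloor$. Since $PoS\ge1$, we may assume that $n\ge32$. Take $n^2$ large users with demand $1$, and $m=N-n^2$ small users with demand $1/m$. Take one fast link of capacity $n^2+2$, $n$ medium links of capacity $1/2$, and $n^2$ slow links of capacity $16/n$.

If all traffic uses the fast link, its latency and slope are $1$. Every user then has marginal cost at most $2$ there, while all other links have latency at least $2$. So this is the NEP, and each user pays $1$ per unit of demand. Moving $1/4$ to each medium link gives a cost of $n$ on these links and at most $4n$ on the fast link. Hence $\Jopt\le5n$.

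Now let each large user move $4/n$ from the fast link, spreading it evenly over the slow links. The slow links get latency $n/12$, and the fast link gets latency $1/(4n+1)$. Each large user pays at most $\frac13+\frac1{4n}<1$, and each small user gains at least $\frac1m(1-\frac1{4n})$.

Let $Y$ be the smallest link latency in the profile drawn by the bargained lottery. A small user has $v^i\le\frac1m(1-\mathbb EY)$. Applying~\eqref{eq:foc} to the profile just described, and using $N\ge8n^3$, we get
\[
1-\mathbb EY\ge\frac mN\Big(1-\frac1{4n}\Big)\ge1-\frac3{8n}.
\]
By Markov's inequality, $Y<1/(2n)$ with probability at least $1/4$. Only the fast link can have such a latency, and it then has residual capacity above $2n$. In this event the slow links carry at least $2n-1-n/2\ge n$ units, at latency at least $n/16$. Therefore $\Jnb\ge n^2/64$ and $PoS\ge n/320$.
\end{IEEEproof}

The same network with $m=1$ has $N=n^2+1$ users and $PoA\ge n/5$. So, on $M/M/1$ links, bargaining lowers the order of the worst-case loss from $N^{1/2}$ (see~\cite{ABP}) to $N^{1/3}$.

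\section{Coping with Small Users}\label{sec:powers}
In the lower bounds above, users with a negligible share of the cost hold a large share of the bargaining power. This suggests the {\em cost-proportional} powers
\[
\alpha^i=\hat J^i/\Jne .
\]
They are positive, and they depend only on the costs observed before the negotiation. Asymmetric schemes were mentioned in~\cite{BO} as a topic for future work. For this one, the loss is bounded independently of $N$ and of the latencies.

\begin{theorem}\label{th:powers}
Under H1--H4 and with cost-proportional powers,
\[
PoS_\alpha\le2-\frac1{PoA}.
\]
For every $p_0>1$ there is a sequence of games satisfying H1--H5, with growing numbers of users and links, along which $PoA\to p_0$ and $PoS_\alpha\to2-1/p_0$.
\end{theorem}
\begin{IEEEproof}
The bound is clear for $p=1$. Let $p>1$, and scale so that $\Jopt=1$. Let $h$ be the cost vector of the profile in Theorem~\ref{th:ess}, and let $u^i=\hat J^i-h^i$. Then $0<u^i\le\hat J^i$ and $\sum_iu^i=p-1$. By~\eqref{eq:foc},
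\[
\sum_i\frac{(u^i)^2}{v^i}\le\sum_i\frac{\hat J^iu^i}{v^i}\le p .
\]
The Cauchy--Schwarz inequality gives $\sum_iv^i\ge(p-1)^2/p$. Hence $PoS_\alpha\le p-(p-1)^2/p=2-1/p$.

For tightness, take Example~\ref{ex:low} with an integer $k>p_0$ and $b=(k-p_0)/(p_0-1)$. By Lemma~\ref{lem:low}, $PoA\to(k+b)/(1+b)=p_0$, and the total power of the small users tends to $\omega=b/(k+b)$. Since $(k-1)/(k+b)=1-1/p_0$, the same lemma gives
\[
\liminf_{n\to\infty}PoS_\alpha\ge1+\frac b{1+b}\Big(1-\frac1{p_0}\Big).
\]
As $k\to\infty$ we have $b\to\infty$. Choosing $n$ large enough for each $k$ yields the required sequence.
\end{IEEEproof}

\section{Conclusion}\label{sec:concl}
On parallel links with latencies satisfying H1--H4, bargaining benefits every user unless the equilibrium is already optimal. In the worst case, however, it lowers the ratio to the optimum only from $N$ to $1+\frac1N\lfloor(N-1)^2/4\rfloor$, which is about $N/4$. For $M/M/1$ links the worst-case ratio is of order $N^{1/3}$.

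A socially optimal profile that is acceptable to all users always exists, so this loss is caused by the way the NBS selects among the acceptable agreements. This leads to a design guideline. A mediator who weighs the users by their equilibrium costs keeps the agreement within a factor of $2$ of the optimum, with no side payments.

Several questions remain. We have not determined the exact trade-off between the PoS and the PoA at non-integer values of the latter, nor the leading constant for $M/M/1$ links. Our worst-case instances use many links, and under H5 the worst case for a fixed number of links may be smaller. It would also be of interest to know whether Lemma~\ref{lem:dom}, and with it Theorem~\ref{th:exact}, extends to series-parallel networks.

\end{document}
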